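# Shortest Confidence Intervals for Sparse Conditional Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ independent copies of $(X,Z)$, with $X\in\mathbb R^p$ Gaussian conditionally on a scalar index $Z$, we determine how short a confidence interval for an entry $\Omega_{uv}(z)$ of the conditional precision matrix can be. The covariance matrix is well conditioned, its entries have two bounded derivatives, and the unknown graph has degree at most $d$. For $n\gtrsim d^{3/2}\log p$ and $p\ge d^\nu$, $\nu>2$, the optimal length is, up to constants,
$$\|\Omega_u(z)\|_{5/3}\,\|\Omega_v(z)\|_{5/3}\left\{n^{-2/5}+d\left(\frac{\log p}{n}\right)^{4/5}\right\},$$
where $\Omega_u$ and $\Omega_v$ are columns of $\Omega$. The lower bound holds separately at every precision matrix that meets the sparsity and eigenvalue constraints with a constant-factor margin. A polynomial-time procedure attains it by giving each entry of the covariance matrix its own bandwidth. The procedure needs no irrepresentable condition, minimum signal strength or $\ell_1$ bound. De-sparsification with a common bandwidth can lose a power of $d$, even with an exact initial estimate. The optimal length is determined for every order of smoothness.

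## 1 Introduction

The dependence among measured variables often changes with a covariate such as time, age or a market indicator. A conditional Gaussian graphical model describes this through a sparse precision matrix $\Omega(z)=\Sigma(z)^{-1}$ that varies with an index $z$. To report the strength of an association at a given index value, one needs a confidence interval for $\Omega_{uv}(z)$.

Wang and Kolar (2014) construct such intervals by de-sparsifying a kernel-smoothed group graphical lasso. They assume that each entry of $\Sigma(\cdot)$ has two bounded derivatives. Their undersmoothed interval has length of order $n^{-3/8}$ when $n\gtrsim d^{8/3}(\log p)^{4/3}$. It also requires an irrepresentable condition, a minimum signal strength and bounded $\ell_1$ norms for the rows of $\Sigma(z)$. The proof of their Lemma 12 uses the same bound for $\Omega(z)$.

We ask how far the length can be reduced and the assumptions weakened. The answer turns on a feature of their model: smoothness is imposed on $\Sigma$, whereas sparsity is imposed on its inverse. An entry of $\Omega$ can depend on order $d^2$ entries of $\Sigma$. The smoothing biases of these entries add in $\ell_1$, while their sampling errors add in $\ell_2$. We show that the best possible compromise gives the length
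$$\|\Omega_u(z)\|_{5/3}\,\|\Omega_v(z)\|_{5/3}\left\{n^{-2/5}+d(\log p/n)^{4/5}\right\}. \tag{1}$$

The result relates to three lines of work: (i) inference for a fixed precision matrix, (ii) estimation of varying precision matrices, and (iii) optimal intervals for nonparametric functionals.

For a fixed, well-conditioned precision matrix, Ren et al. (2015) obtain the minimax rate $n^{-1/2}+d\log p/n$, and Janková and van de Geer (2015, 2017) give de-sparsified intervals. The shape of the columns affects only constants in that rate. Our second lower-bound construction adapts the sparse mixture of Ren et al. (2015). We bound length at an individual parameter, as Cai and Guo (2017) do in regression.

Varying covariance and precision matrices are estimated by Zhou et al. (2010), Yin et al. (2010) and Kolar et al. (2010). The closest later work is Lu et al. (2018). They test edges without a minimum signal condition and prove minimax rates in the maximum and matrix $\ell_1$ norms. They use one bandwidth and classes with bounded matrix $\ell_1$ norm. On such classes the leading factor of (1) is bounded. To our knowledge, that factor has not been identified before.

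For a known linear functional on a convex class, Donoho (1994) and Low (1997) relate optimal lengths to a modulus of continuity. Our bandwidth rule is a bias–variance calculation of that kind. Here, however, the relevant linear functional is unknown and the class is not convex. Valiant and Valiant (2017) found a comparable role for a fractional norm in instance-optimal distribution testing.

Our main contribution is the lower bound in (1) at each precision matrix, together with a matching procedure. Three consequences follow.

- The $\ell_1$ bound can be relaxed to an $\ell_{5/3}$ bound, and no further, if the length is to be of order $n^{-2/5}$.
- Given that bound, length $n^{-2/5}$ is possible exactly when $n\gtrsim d^{5/2}(\log p)^2$.
- Intervals can shrink uniformly over the model exactly when $d^{3/2}\log p=o(n)$.

### 1.1 Notation

For a vector or array, $\|\cdot\|_q$ is the entrywise $\ell_q$ norm. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Column $u$ of $\Omega$ is $\Omega_u$, and $e_u$ is a coordinate vector. A vector is $k$-sparse if it has at most $k$ non-zero entries.

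We fix $s>0$, $L>0$, $\Lambda\ge8$, $f_0\in(0,1]$, $\nu>2$ and $\alpha\in(0,1/4)$. Positive constants $c,C$, with or without subscripts, depend only on these quantities, as do the constants in $\lesssim$ and $\asymp$. We take $p\ge\max(d,3)$.

Let $\ell=\lceil s\rceil-1$. For a function $g$ on $[0,1]$, the seminorm $[g]_s$ is the largest of $\sup|g^{(j)}|$, $1\le j\le\ell$, and the Hölder constant of $g^{(\ell)}$ with exponent $s-\ell$.

## 2 Methodology

We first set up the problem, then define the interval in terms of an initial estimator, and finally compute that estimator.

### 2.1 Preliminaries

We observe independent pairs $(x^i,z^i)$, $1\le i\le n$, with
$$z^i\sim f,\qquad x^i\mid z^i\sim\mathcal N(0,\Sigma(z^i)). \tag{2}$$
Fix $z_0\in[0,1]$ and indices $u,v$, possibly equal. The target is $\Omega_{uv}(z_0)$. Without an argument, $\Sigma$ and $\Omega$ are evaluated at $z_0$. Let $S$ be the set of pairs $(a,b)$, including the diagonal, for which $\Omega_{ab}(\cdot)$ is not identically zero.

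Define
$$r=\frac{2s+1}{s+1},\qquad \eta_1=\Big(\frac{\log p}{n}\Big)^{\frac1{2s+1}},\qquad \eta_2=n^{-\frac1{2s+1}},\qquad \varepsilon=\eta_1^s,\qquad \rho_n=\eta_2^s+d\varepsilon^2. \tag{3}$$
The setting of Wang and Kolar is $s=2$, where $r=5/3$ and $\rho_n$ is the term in braces in (1).

### 2.2 Estimation Procedure

Split the sample into two halves. In each half, and for each bandwidth $h\in\{1,1/2,1/4,\dots\}$, choose weights $w_i(h)$ that depend only on the index values, vanish when $|z^i-z_0|>h$, and satisfy
$$\sum_iw_i(h)(z^i-z_0)^j=\mathbb I\{j=0\}\quad(0\le j\le\ell),\qquad \sum_i|w_i(h)|\le C,\qquad \max_i|w_i(h)|\le\frac C{nh}. \tag{4}$$
Lemma 6 gives an explicit choice. Write $\widehat\Sigma^{(1)}(h)$ and $\widehat\Sigma^{(2)}(h)$ for $\sum_iw_i(h)x^i(x^i)^T$ in the two halves.

Suppose that entries of $\Sigma$ are to be combined with a non-zero, $m$-sparse array of coefficients $\theta$. Given a base bandwidth $\eta\le1$, assign to coefficient $\theta_e$ the bandwidth
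$$h_e(\theta;m,\eta)=\eta\,\max\Big\{\frac{|\theta_e|}{\|\theta\|_r},\,m^{-1/r}\Big\}^{1/(s+1)}, \tag{5}$$
rounded up to a power of two.

Let $\widehat\omega_u,\widehat\omega_v$ be the $k$-sparse estimates of $\Omega_u,\Omega_v$ computed from the first half in Section 2.3. Put $\theta_{ab}=\widehat\omega_{ua}\widehat\omega_{vb}$ and $h_{ab}=h_{ab}(\theta;k^2,\eta_2)$. The estimator and interval are
$$\widehat T=\widehat\omega_{uv}+\widehat\omega_{vu}-\sum_{a,b}\theta_{ab}\widehat\Sigma^{(2)}_{ab}(h_{ab}), \tag{6}$$
$$\widehat I=\big[\widehat T\pm C_1\|\widehat\omega_u\|_r\|\widehat\omega_v\|_r\,\rho_n\big]. \tag{7}$$
If the required weights are unavailable or $\theta=0$, report $[-\Lambda,\Lambda]$.

**Relationship to related work.** With equal bandwidths, (6) has the de-sparsified form $2\widehat\Omega-\widehat\Omega\widehat\Sigma\widehat\Omega$ used by Janková and van de Geer (2015) and Wang and Kolar (2014). Fan and Zhang (1999) use different bandwidths for functions of different smoothness. In (5), all entries have the same smoothness. Their bandwidths differ because they contribute different amounts to the target.

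### 2.3 Iterative Hard Thresholding

The initial estimator also uses (5). Set $k=\lceil1+4\Lambda^4\rceil d$. For a $k$-sparse vector $\omega$, estimate $\Sigma\omega$ by
$$\widehat G(\omega)_a=\sum_b\widehat\Sigma^{(1)}_{ab}\big(h_b(\omega;k,\eta_1)\big)\,\omega_b,\qquad\widehat G(0)=0. \tag{8}$$
We insert this nonlinear map into iterative hard thresholding (Blumensath and Davies, 2009), with an enlarged sparsity level as in Jain et al. (2014). The operator $H_k$ retains the $k$ coordinates of largest magnitude.

> **Algorithm 1: Hard thresholding with bandwidth reallocation**
>
> **Input:** the first half of the sample and an index $u$.
>
> **Initialization:** $\omega=0$.
>
> **Repeat** $\lceil4\Lambda^2\log n\rceil$ times: $\ \omega\leftarrow H_k\big(\omega-\Lambda^{-1}\{\widehat G(\omega)-e_u\}\big)$.
>
> **Output:** $\widehat\omega_u=\omega$.

The running time is polynomial in $n$, $p$ and $d$.

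## 3 Construction of Confidence Intervals

This section gives the guarantee for (7). The exponent $r$ enters through the following property of the bandwidth rule.

**Lemma 1.** *The bandwidths in (5) satisfy*
$$\sum_e|\theta_e|h_e^s\le C\eta^s\|\theta\|_r,\qquad\sum_e\frac{\theta_e^2}{h_e}\le\frac{\|\theta\|_r^2}{\eta},\qquad \eta m^{-1/(2s+1)}\le h_e\le\min(1,2\eta).$$

We make four assumptions.

**B1 (Distribution).** The data follow (2), where $f$ is a density on $[0,1]$ with $f\ge f_0$.

**B2 (Covariance).** For every $z$, the eigenvalues of $\Sigma(z)$ lie in $[\Lambda^{-1},\Lambda]$.

**B3 (Smoothness).** For all $a,b$, $[\Sigma_{ab}]_s\le L$.

**B4 (Sparsity).** Each row of $S$ has at most $d$ elements.

Let $\mathcal M(d)$ be the class of such models. For $s=2$, B1–B3 follow from assumptions A1, A4 and the eigenvalue part of A3 in Wang and Kolar (2014). An interval is *honest* if it covers $\Omega_{uv}(z_0)$ with probability at least $1-\alpha$ under every model in $\mathcal M(d)$.

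**Theorem 2.** *There are constants $C_0,C_1,C_2$ such that, if*
$$n\ge C_0\,d^{1+1/s}\log p, \tag{9}$$
*then under every model in $\mathcal M(d)$, with probability at least $1-\alpha$,*
$$\Omega_{uv}\in\widehat I\qquad\text{and}\qquad\operatorname{length}(\widehat I)\le C_2\|\Omega_u\|_r\|\Omega_v\|_r\,\rho_n.$$

The proof is in Appendix A.1. Its main step is a deviation bound for (8) that is uniform over sparse vectors, and therefore over the bandwidths that Algorithm 1 may choose.

For comparison, let $s=2$ and $\log p=n^{o(1)}$. Under the sample size and $\ell_1$ conditions used by Wang and Kolar, Theorem 2 reduces the length from $n^{-3/8}$ to $n^{-2/5}$.

## 4 Lower Bounds for Confidence Intervals

We now show that no honest interval improves on Theorem 2, even at a single precision matrix chosen in advance.

**Theorem 3.** *There are constants $c_0,c_1>0$ with the following property. Suppose that $p\ge d^\nu$ and $n\ge d^{1+1/s}\log p$. Let $\Omega^0$ be any symmetric matrix with eigenvalues in $[2/\Lambda,\Lambda/2]$ and at most $c_0d$ non-zero entries per row. Let $P_0$ be the law of the sample under uniform design and $\Omega(\cdot)\equiv\Omega^0$. Then every honest interval $I$ satisfies*
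$$P_0\Big(\operatorname{length}(I)\ge c_1\|\Omega^0_u\|_r\|\Omega^0_v\|_r\,\rho_n\Big)\ge1-3\alpha.$$

The proof is in Appendix A.2. The difficulty is to respect B3 and B4 together. Perturbing a block of $\Sigma$ can make $\Omega$ too dense. Perturbing a block of $\Omega$ can make entries of $\Sigma$ outside that block too rough. Lemma 9 shows that enlarging the block by a constant factor resolves this conflict for every $\Omega^0$.

**Corollary 4.** *Let $p\ge d^\nu$, with $d$ larger than a constant.*

*(a) Along sequences satisfying the hypotheses of Theorems 2 and 3, an honest interval can have length $\mathcal O(n^{-s/(2s+1)})$ with $P_0$-probability at least $1-\alpha$ if and only if*
$$\|\Omega^0_u\|_r\|\Omega^0_v\|_r=\mathcal O(1)\qquad\text{and}\qquad n\gtrsim d^{2+1/s}(\log p)^2.$$

*(b) Under (9), the optimal worst-case length over $\mathcal M(d)$ is of order $d^{1/(2s+1)}\rho_n$.*

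*(c) If $C\log p\le n\le d^{1+1/s}\log p$, then under some model every honest interval has length at least $c$ with probability at least $1-3\alpha$.*

For $s=2$, the worst-case length is
$$d^{1/5}n^{-2/5}+d^{6/5}(\log p/n)^{4/5}.$$
The degree therefore enters the leading term, which it does not do for a fixed precision matrix.

The next result shows that tuning a common bandwidth cannot replace (5) in the de-sparsification step.

**Proposition 5.** *Let $s=2$ and $n\ge d\ge3$. There are two models in $\mathcal M(d)$ with the same value $\Omega(z_0)=\Omega^0$, where $\|\Omega^0_1\|_{5/3},\|\Omega^0_2\|_{5/3}\le4$, for which the following holds. Let $\widetilde\Sigma=\sum_iw_ix^i(x^i)^T$, with arbitrary real weights depending on the index values. Under one of the two models, the estimator $(2\Omega^0-\Omega^0\widetilde\Sigma\Omega^0)_{12}$ has root mean squared error at least $c\,d^{4/25}n^{-2/5}$.*

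Under both models, (7) has length of order $n^{-2/5}$ once $n\ge Cd^{5/2}(\log p)^2$, without knowledge of $\Omega^0$. The corollary and the proposition are proved in Appendices A.3 and A.4.

## 5 Illustrative Examples

Take $s=2$ and $(u,v)=(1,2)$. Below, $m$ is a small constant multiple of $d$.

**Decaying weights.** Suppose that the $j$th largest entries of the two columns have magnitude of order $j^{-\beta}$ for $j\le m$, where $\beta>1/2$. As $m$ grows, an $\ell_1$ bound requires $\beta>1$. The leading term of (1) is of order $n^{-2/5}$ precisely when $\beta>3/5$.

**A clique.** Let
$$\Omega^0=I+\xi\xi^T,\qquad\xi=(1,1,\underbrace{m^{-1/2},\dots,m^{-1/2}}_{m},0,\dots,0)^T. \tag{10}$$
The alternative in Lemma 10 changes only this clique, on a window of length at most $2n^{-1/5}$. For large $n$, both models have the same graph, and every edge has $L_2$ norm at least $1/(2m)$. The irrepresentability matrix is zero because the graph is a disjoint union of cliques. Thus the lower bound $m^{1/5}n^{-2/5}$ persists when the graph is known and irrepresentable.

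**Two joined stars.** Give $\Omega^0$ a unit diagonal and set $\Omega^0_{12}=1/4$. Attach $m$ separate leaves to each of nodes 1 and 2, with weights $m^{-1/2}/4$. Theorem 3 again gives at least $cm^{1/5}n^{-2/5}$. If this graph is known, however, then
$$\Omega_{12}=-\frac{\Sigma_{12}}{\Sigma_{11}\Sigma_{22}-\Sigma_{12}^2},$$
because integrating out the leaves changes only diagonal entries of the precision matrix. Three smoothed entries then give the rate $n^{-2/5}$. Knowledge of the graph can therefore improve the leading term by a power of the degree.

**The identity.** At $\Omega^0=I$, formula (15) below shows that the alternatives in Lemma 11 have covariance and precision rows of $\ell_1$ norm at most $1+Cd\varepsilon$. This is bounded when $n\ge d^{5/2}\log p$. In that range, $\ell_1$ assumptions do not remove the second term of (1). These alternatives contain weak edges, so the second term concerns intervals that are valid without a minimum signal condition.

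## 6 Discussion

Under entrywise smoothness of the covariance, the difficulty of inference on $\Omega_{uv}(z)$ is governed by the $\ell_{(2s+1)/(s+1)}$ norms of two columns. The exponent moves from 1 for very rough functions toward 2 for very smooth ones.

Our bounds match up to constants, and the interval uses the parameters of the model class. We have not determined the sharp constant, the optimal second term when $p\lesssim d^2$, or the optimal length for a general known graph. The clique and star examples show that the last of these depends on more than the two column norms.

## A Proofs

### A.1 Proof of Theorem 2

We construct the weights, bound the error of $\widehat G$ uniformly, and analyze Algorithm 1. The theorem then follows from an exact expansion of (6).

Put $\tau=\varepsilon k^{1/r}$. Condition (9) is equivalent to $\varepsilon d^{1/r}\le C_0^{-s/(2s+1)}$. We may therefore make $\tau$ as small as needed by increasing $C_0$. Once $\tau\le1$, the constants below do not depend on $C_0$.

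By Lemma 1, the bandwidths in (8) and (6) satisfy, respectively,
$$nh\ge n\eta_1k^{-1/(2s+1)}=\tau^{-2}k\log p,\qquad nh\ge n\eta_2k^{-2/(2s+1)}\ge\tau^{-2}. \tag{11}$$

**Lemma 6.** *With probability at least $1-\alpha/3$, weights satisfying (4) exist in both halves for all dyadic $h\le1$ with $nh\ge\tau^{-2}$.*

*Proof.* Take a subinterval of $[0,1]$ of length $h$ containing $z_0$, and divide it into $2\ell+1$ equal parts. By a Chernoff bound, each part contains at least $N=\lceil f_0nh/\{8(2\ell+1)\}\rceil$ observations from a given half, except with probability $Ce^{-cnh}$.

Form $N$ disjoint tuples, each containing one observation from every odd-numbered part. Points in a tuple are at least $h/(2\ell+1)$ apart, so their Lagrange interpolation weights at $z_0$ have magnitude at most $(2\ell+1)^\ell$. Averaging over the tuples gives (4). The failure probabilities sum to at most $Ce^{-c\tau^{-2}}\le\alpha/3$. □

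From now on, condition on index values in this event. Taylor's theorem and (4) give, in either half,
$$\big|E\widehat\Sigma_{ab}(h)-\Sigma_{ab}\big|\le Ch^s,\qquad\sum_iw_i(h)^2\le\frac C{nh}. \tag{12}$$

For fixed matrices $A_i$, let $Q=\sum_i(x^i)^TA_ix^i$. By B2, $\operatorname{var}(Q)\le2\Lambda^2\sum_i\|A_i\|_F^2$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, with probability at least $1-2e^{-t}$,
$$|Q-EQ|\le C\Big\{\Big(t\sum_i\|A_i\|_F^2\Big)^{1/2}+t\max_i\|A_i\|_F\Big\}. \tag{13}$$

**Lemma 7.** *With probability at least $1-\alpha/3$, for all $k$-sparse $\omega$ and all index sets $J$ with $|J|\le2k$,*
$$\big\|(\widehat G(\omega)-\Sigma\omega)_J\big\|_2\le C\sqrt d\,\varepsilon\,\|\omega\|_r.$$

*Proof.* By (12) and Lemma 1, each coordinate has bias at most $C\varepsilon\|\omega\|_r$. It remains to bound the centered part.

Fix $J$, a set $K$ with $|K|\le k$, and bandwidths $(h_b)_{b\in K}$ from the range allowed in (8). Define the $J\times K$ matrix
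$$N_{ab}=\sqrt{nh_b}\,\big\{\widehat\Sigma^{(1)}_{ab}(h_b)-E\widehat\Sigma^{(1)}_{ab}(h_b)\big\}.$$
For unit vectors $y,y'$, the variable $y^TNy'$ has the form $Q-EQ$, with
$$(A_i)_{ab}=y_ay'_b\sqrt{nh_b}\,w_i(h_b).$$
Equations (4), (11) and (12) give $\sum_i\|A_i\|_F^2\le C$ and $\max_i\|A_i\|_F\le C(k\log p)^{-1/2}$.

The unit sphere in $\mathbb R^m$ has a $1/4$-net of size at most $9^m$. The operator norm is at most twice the maximum of the bilinear form over two such nets (Vershynin, 2018, Chapter 4). Each $h_b$ takes at most $2+\log_2k$ values. There are thus at most $p^{Ck}$ choices of sets, bandwidths and net points.

Apply (13) with $t$ a sufficiently large multiple of $k\log p$. With the stated probability, $\|N\|_{\rm op}\le C\sqrt{k\log p}$ for all these choices. By Lemma 1, the centered part of $\widehat G(\omega)_J$ then has norm at most
$$\|N\|_{\rm op}\Big(\sum_b\frac{\omega_b^2}{nh_b}\Big)^{1/2}\le C\sqrt{\frac{k\log p}{n\eta_1}}\,\|\omega\|_r=C\sqrt k\,\varepsilon\,\|\omega\|_r.\qquad\square$$

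**Lemma 8.** *On the event of Lemma 7, for every $u$,*
$$\|\widehat\omega_u-\Omega_u\|_2\le C\sqrt d\,\varepsilon\,\|\Omega_u\|_r,\qquad\|\widehat\omega_u-\Omega_u\|_r\le\tfrac12\|\Omega_u\|_r.$$

*Proof.* Let $\omega$ be an iterate, $\delta=\|\omega-\Omega_u\|_2$, and $y=\omega-\Lambda^{-1}\{\widehat G(\omega)-e_u\}$. Let $K$ be the set retained by $H_k$, and put $J=K\cup\operatorname{supp}(\Omega_u)$.

If $J\setminus K$ is non-empty, it has at most $d$ elements, while $K\setminus\operatorname{supp}(\Omega_u)$ has at least $k-d$. The entries of $y$ on the latter set are no smaller in magnitude than those on the former. Hence
$$\|y_{J\setminus K}\|_2^2\le\frac d{k-d}\|(y-\Omega_u)_J\|_2^2,$$
and so
$$\|H_k(y)-\Omega_u\|_2\le\Big(1+\frac1{2\Lambda^2}\Big)\|(y-\Omega_u)_J\|_2.$$

Next,
$$y-\Omega_u=(I-\Sigma/\Lambda)(\omega-\Omega_u)-\Lambda^{-1}\{\widehat G(\omega)-\Sigma\omega\}.$$
Here $\|I-\Sigma/\Lambda\|_{\rm op}\le1-\Lambda^{-2}$, and $\|\omega\|_r\le\|\Omega_u\|_r+(2k)^{1/r-1/2}\delta$. By Lemma 7, the error of the next iterate is at most
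$$\Big(1-\frac1{2\Lambda^2}+C\tau\Big)\delta+C\sqrt d\,\varepsilon\,\|\Omega_u\|_r.$$
For small $\tau$, the coefficient of $\delta$ is at most $1-1/(4\Lambda^2)$. After the prescribed number of iterations, the initial error contributes at most $\|\Omega_u\|_2/n\le\varepsilon\|\Omega_u\|_r$. This proves the first bound.

Multiplying it by $(2k)^{1/r-1/2}$ bounds the $\ell_r$ error by $C\tau\|\Omega_u\|_r$, which proves the second. □

To finish, expand (6):
$$\widehat T-\Omega_{uv}=-(\widehat\omega_u-\Omega_u)^T\Sigma(\widehat\omega_v-\Omega_v)-\sum_{a,b}\theta_{ab}\big\{\widehat\Sigma^{(2)}_{ab}(h_{ab})-\Sigma_{ab}\big\}.$$
By Lemma 8, the first term has magnitude at most $Cd\varepsilon^2\|\Omega_u\|_r\|\Omega_v\|_r$.

Condition on the first half of the sample. By (12) and Lemma 1, the second term has mean of magnitude at most $C\eta_2^s\|\theta\|_r$. Its variance is at most
$$C\sum_{a,b}\frac{\theta_{ab}^2}{nh_{ab}}\le C\eta_2^{2s}\|\theta\|_r^2.$$
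Chebyshev's inequality bounds it by $C\eta_2^s\|\theta\|_r$, except with probability $\alpha/3$.

Finally, $\|\theta\|_r=\|\widehat\omega_u\|_r\|\widehat\omega_v\|_r$ is within a factor of four of $\|\Omega_u\|_r\|\Omega_v\|_r$ by Lemma 8. Coverage and the length bound follow for large enough $C_1$ and $C_2$. □

### A.2 Proof of Theorem 3

Suppose that $\bar P$ is a mixture of sample laws from $\mathcal M(d)$, each with $|\Omega_{uv}(z_0)-\Omega^0_{uv}|\ge\delta$, and that $\operatorname{TV}(\bar P,P_0)\le\alpha$. An honest interval contains a point at distance at least $\delta$ from $\Omega^0_{uv}$ with $\bar P$-probability at least $1-\alpha$. It does so with $P_0$-probability at least $1-2\alpha$. It also covers $\Omega^0_{uv}$ with $P_0$-probability at least $1-\alpha$. Its length is therefore at least $\delta$ with $P_0$-probability at least $1-3\alpha$.

We construct one such alternative for each term of $\rho_n$, in Lemmas 10 and 11. Taking the larger separation proves the theorem. Both constructions use the directions provided by Lemma 9.

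Write
$$\Sigma^0=(\Omega^0)^{-1},\qquad\kappa_u=\|\Omega^0_u\|_r,\qquad\langle y,y'\rangle=y^T\Omega^0y',\qquad\|y\|_*^2=\langle y,y\rangle.$$
Let $d_0\le c_0d$ be the row sparsity of $\Omega^0$. Since $d_0\ge1$, a small $c_0$ forces $d$ and $p$ to be large. The sample size assumption says that $\varepsilon d^{1/r}\le1$.

**Lemma 9.** *There are a set $D\supseteq\operatorname{supp}(\Omega^0_u)\cup\operatorname{supp}(\Omega^0_v)$ with $|D|\le(2+49\Lambda^2)d_0$, and a finite family of vectors $y_j$, numbers $t_j\in(0,1]$ and integers $m_j\ge1$, such that:*

*(a) each $\Omega^0y_j$ is supported on $D$;*

*(b) $\sum_j|y_j(a)|\le2$ for every coordinate $a$;*

*(c) $\|\sum_j\lambda_jy_j\|_*^2\le2\Lambda\sum_jm_j\lambda_j^2$ for all real $\lambda_j$;*

*(d) $\sum_jm_jt_j^{2s+1}\le2$ and $\sum_jm_jt_j^{2s}\le2d^{1/(2s+1)}$;*

*(e) the vector $\bar y=\sum_jt_j^sy_j$ satisfies $|(\Omega^0\bar y)_u(\Omega^0\bar y)_v|\ge\kappa_u\kappa_v/18$.*

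*Proof.* **Step 1: sign vectors.** Rank the non-zero entries of $\Omega^0_u$ by decreasing magnitude. For $j\ge0$, let $T_j$ contain the coordinates with ranks in $[2^j,2^{j+1})$, omitting empty blocks. Put $m_j=|T_j|$. Let $\mu_j$ be the mean magnitude on $T_j$. Let $\zeta_j$ equal the sign of $\Omega^0_u$ on $T_j$ and zero elsewhere.

Set $M^r=\sum_jm_j\mu_j^r$. Entries on $T_{j+1}$ have magnitude at most $\mu_j$, and $m_{j+1}\le2m_j$. Since $T_0$ is a singleton, $\kappa_u^r\le3M^r$. With $t_j=(\mu_j/M)^{1/(s+1)}$ and $\bar\zeta^u=\sum_jt_j^s\zeta_j$, we obtain
$$\sum_jm_jt_j^{2s+1}=1,\qquad(\Omega^0\bar\zeta^u)_u=M\ge\kappa_u/3.$$

Repeat this for $v$. If necessary, reverse all signs in the second family so that $(\Omega^0\bar\zeta^v)_u\ge0$. Both $\bar\zeta^u$ and $\bar\zeta^u+\bar\zeta^v$ then have Euclidean inner product at least $\kappa_u/3$ with $\Omega^0_u$. Their inner products with $\Omega^0_v$ differ by at least $\kappa_v/3$, so one has magnitude at least $\kappa_v/6$. Accordingly, keep either the first family or both families.

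The retained vectors satisfy (b), (c) and (e) with $y_j=\zeta_j$, since each coordinate lies in at most two supports. Property (d) follows from $\sum_jm_j\le2d_0$ and Hölder's inequality. The geometric block sizes also give
$$A:=\sum_j\sqrt{m_j}\le7\sqrt{d_0}.$$

**Step 2: extension.** Start with $D=\operatorname{supp}(\Omega^0_u)\cup\operatorname{supp}(\Omega^0_v)$. Let $y_j^D$ minimize $\|y\|_*$ among vectors that agree with $\zeta_j$ on $D$.

The first-order condition gives (a). The minimizer is linear in the prescribed values and does not increase $\|\cdot\|_*$, which gives (c). Property (e) involves only coordinates in the initial set $D$. These facts remain true when $D$ is enlarged. Property (b) holds on $D$, so it remains to enforce it outside $D$.

We use an energy increment argument, of the type familiar from Frieze and Kannan (1999). Define
$$\Psi(D)=\sum_jm_j^{-1/2}\|y_j^D\|_*^2\le\Lambda A.$$
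If some $a\notin D$ has $\sum_j|y_j^D(a)|>1$, replace $D$ by $D'=D\cup\{a\}$. The vector $y_j^{D'}$ is feasible for the problem on $D$ and vanishes at $a$. By Pythagoras' theorem,
$$\|y_j^{D'}\|_*^2-\|y_j^D\|_*^2=\|y_j^{D'}-y_j^D\|_*^2\ge y_j^D(a)^2/\Lambda.$$
The Cauchy–Schwarz inequality now gives $\Psi(D')-\Psi(D)\ge1/(\Lambda A)$. The process therefore stops after at most $\Lambda^2A^2\le49\Lambda^2d_0$ additions, and then (b) holds everywhere. □

Choose $c_0$ small enough that $d_0+|D|\le d/2$. All alternatives below have uniform design and covariance $\Sigma^0+\Delta(z)$. Put $\widetilde\Delta=(\Omega^0)^{1/2}\Delta(\Omega^0)^{1/2}$. If $\|\widetilde\Delta(z)\|_{\rm op}\le1/2$, then B2 holds.

To check B4, suppose that $E=\Omega^0\Delta\Omega^0$ is supported on $F\times F$ for a fixed set $F$. Then
$$(\Sigma^0+\Delta)^{-1}-\Omega^0=-(\Sigma^0+\Delta)^{-1}\Sigma^0E. \tag{14}$$
This matrix is symmetric and its columns outside $F$ vanish. It too is supported on $F\times F$.

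Fix a smooth function $\phi:\mathbb R\to[0,1]$, supported on $[-1,1]$, with $\phi(0)=1$. For $h\le1$, let $\phi_h(z)=h^s\phi((z-z_0)/h)$. Then $[\phi_h]_s\le C$ and $\int\phi_h^2\le2h^{2s+1}$. Below, $\gamma>0$ is a sufficiently small constant.

**Lemma 10.** *There is a model in $\mathcal M(d)$, with sample law $P_1$, such that $\operatorname{TV}(P_1,P_0)\le\alpha$ and*
$$|\Omega_{uv}(z_0)-\Omega^0_{uv}|\ge c\,\kappa_u\kappa_v\,\eta_2^s.$$

*Proof.* Set
$$\Delta(z)=\gamma\sum_{j,l}\phi_{\eta_2t_jt_l}(z)\,y_jy_l^T.$$
Lemma 9(b) gives $[\Delta_{ab}]_s\le C\gamma$, and hence B3.

Let $Y$ have columns $(\Omega^0)^{1/2}y_j/\sqrt{m_j}$. By Lemma 9(c), $\|Y\|_{\rm op}^2\le2\Lambda$. We have $\widetilde\Delta=\gamma Y\Phi Y^T$, where $\Phi_{jl}=\sqrt{m_jm_l}\,\phi_{\eta_2t_jt_l}$. By Lemma 9(d),
$$\|\Phi(z)\|_F\le\eta_2^s\sum_jm_jt_j^{2s}\le2\varepsilon d^{1/r}\le2,\qquad n\int\|\Phi\|_F^2\le2\Big(\sum_jm_jt_j^{2s+1}\Big)^2\le8.$$
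Thus $\|\widetilde\Delta(z)\|_{\rm op}\le1/2$ for small $\gamma$, which gives B2. Lemma 9(a) and (14) give B4.

Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
$$\operatorname{KL}(P_1\|P_0)\le\frac n2\int\|\widetilde\Delta\|_F^2\le C\gamma^2.$$
Pinsker's inequality gives the total variation bound.

At $z_0$ the perturbation has rank one: $\Delta(z_0)=\gamma\eta_2^s\bar y\bar y^T$. By the Sherman–Morrison formula,
$$\Omega_{uv}(z_0)-\Omega^0_{uv}=-\frac{\gamma\eta_2^s(\Omega^0\bar y)_u(\Omega^0\bar y)_v}{1+\gamma\eta_2^s\|\bar y\|_*^2}.$$
The denominator equals $1+\|\widetilde\Delta(z_0)\|_{\rm op}\le3/2$. Lemma 9(e) completes the proof. □

**Lemma 11.** *There is a mixture $\bar P$ of sample laws from $\mathcal M(d)$ with $\operatorname{TV}(\bar P,P_0)\le\alpha$, each component of which satisfies*
$$|\Omega_{uv}(z_0)-\Omega^0_{uv}|\ge c\,\kappa_u\kappa_v\,d\varepsilon^2.$$

*Proof.* **Step 1: a random direction.** Let $U=D^c$ and $\Gamma=(\Omega^0_{UU})^{-1}$. Then $|U|\ge p/2$, and the eigenvalues of $\Gamma$ lie in $[\Lambda^{-1},\Lambda]$.

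Draw $\sigma\in\{0,\pm1\}^U$ with independent symmetric coordinates, each non-zero with probability $\pi=d/(4|U|)\le d/p$. Define $q\in\mathbb R^p$ by $q_D=0$ and $q_U=\Gamma\sigma$. Then $\Omega^0q$ is supported on $D\cup\operatorname{supp}(\sigma)$. Because $q$ vanishes on $D$,
$$\langle q,y_j\rangle=0\ \text{ for all }j,\qquad(\Omega^0q)_u=(\Omega^0q)_v=0.$$

The function $(\cosh x-1)/x^2$ increases with $|x|$. For a fixed vector $b$ with $\|b\|_\infty\le B$, it follows that
$$Ee^{tb^T\sigma}=\prod_a\{1+\pi(\cosh(tb_a)-1)\}\le\exp\big(\pi\|b\|_2^2B^{-2}e^{|t|B}\big). \tag{$*$}$$
Apply this to each row of $\Gamma$, with $B=\Lambda$ and $t=\pm(\log p)/(2\Lambda)$. Since $\pi\sqrt p\le1$, a union bound gives $\operatorname{pr}(\|q\|_\infty>3\Lambda)\le2e\,p^{-1/2}$.

Let $\mathcal G$ be the event that $\|q\|_\infty\le3\Lambda$ and that $\sigma$ has between $d/8$ and $d/2$ non-zero entries. For large $d$, $\operatorname{pr}(\mathcal G)\ge1/2$. On $\mathcal G$,
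$$\frac d{8\Lambda}\le\|q\|_*^2=\sigma^T\Gamma\sigma\le\Lambda d,\qquad\|q\|_2^2\le\Lambda^2d.$$

**Step 2: the alternatives.** For $\sigma\in\mathcal G$, set
$$g(z)=\gamma\sum_j\phi_{\eta_1t_j}(z)y_j,\qquad\Delta(z)=g(z)q^T+q\,g(z)^T.$$
Lemma 9(b) and the bound on $\|q\|_\infty$ give B3. Parts (c) and (d) give
$$\|g(z)\|_*^2\le C\gamma^2\varepsilon^2d^{1/(2s+1)},\qquad n\int\|g\|_*^2\le C\gamma^2\log p.$$
Since $\langle g(z),q\rangle=0$,
$$\|\widetilde\Delta(z)\|_{\rm op}=\|g(z)\|_*\|q\|_*\le C\gamma\varepsilon d^{1/r}\le1/2.$$
Thus B2 holds. Equation (14), with $F=D\cup\operatorname{supp}(\sigma)$, gives B4.

Inversion on the plane spanned by the two whitened directions yields
$$\Omega(z)-\Omega^0=\Omega^0\,\frac{\|q\|_*^2\,gg^T+\|g\|_*^2\,qq^T-gq^T-qg^T}{1-\|g\|_*^2\|q\|_*^2}\,\Omega^0. \tag{15}$$
Only the first summand contributes to entry $(u,v)$. Since $g(z_0)=\gamma\varepsilon\bar y$, Lemma 9(e) gives
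$$|\Omega_{uv}(z_0)-\Omega^0_{uv}|\ge\frac d{8\Lambda}\,\gamma^2\varepsilon^2\,\frac{\kappa_u\kappa_v}{18}.$$

**Step 3: the mixture.** Let $\bar P$ average these sample laws over $\sigma$, conditionally on $\mathcal G$.

Write $\varphi_V$ for the density of $\mathcal N(0,I+V)$. For symmetric $V,V'$ of operator norm at most $1/2$, Gaussian integration gives
$$\int\varphi_V\varphi_{V'}/\varphi_0=\det(I-VV')^{-1/2}.$$
For the perturbations associated with $q$ and $q'$, orthogonality to $g$ reduces this to $(1-\|g(z)\|_*^2\langle q,q'\rangle)^{-1}$. Moreover, $\|g(z)\|_*^2|\langle q,q'\rangle|\le1/4$.

Put $t=2n\int\|g\|_*^2\le C\gamma^2\log p$. Integrating over $z$ and taking the $n$th power gives
$$\chi^2(\bar P\|P_0)\le E\big[e^{t|\langle q,q'\rangle|}-1\ \big|\ \sigma,\sigma'\in\mathcal G\big],$$
where $\sigma'$ is an independent copy of $\sigma$.

Fix $\sigma\in\mathcal G$, and note that $\langle q,q'\rangle=q_U^T\sigma'$. Let $\beta=1/2-1/\nu>0$, so that $d^2/p\le p^{-2\beta}$. Choose $\gamma$ small enough that $e^{6\Lambda t}\le p^\beta$. For unconditioned $\sigma'$, inequality $(*)$ with $B=3\Lambda$ gives
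$$E\cosh(2t\,q_U^T\sigma')\le\exp(p^{-\beta}).$$
Removing the conditioning on $\sigma'$ costs at most a factor of two. Using $(e^{|x|}-1)^2\le2(\cosh2x-1)$ and the Cauchy–Schwarz inequality,
$$\chi^2(\bar P\|P_0)\le2\big\{2(e^{p^{-\beta}}-1)\big\}^{1/2}\le4p^{-\beta/2}.$$
For small $c_0$, this is at most $\alpha^2$, which proves the total variation bound. □

### A.3 Proof of Corollary 4

Part (a) follows from Theorems 2 and 3, because $\kappa_u,\kappa_v\ge\Lambda^{-1}$, and $d\varepsilon^2\lesssim\eta_2^s$ is equivalent to $n\gtrsim d^{2+1/s}(\log p)^2$.

For (b), every model satisfies $\|\Omega_u\|_r\le\Lambda d^{1/r-1/2}$, and $2/r-1=1/(2s+1)$. Conversely, relabel so that $u,v\in\{1,2\}$, and take (10) with $m=\lfloor c_0d\rfloor-2$. Its eigenvalues lie in $[1,4]$, and its first two columns have $\ell_r$ norm at least $m^{1/r-1/2}$. Apply Theorem 3.

For (c), apply this last lower bound in the subclass $\mathcal M(d')$, where $d'=\lfloor(n/\log p)^{s/(s+1)}\rfloor\le d$. It is at least $c(d')^{2/r}\varepsilon^2$, which is bounded away from zero. □

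### A.4 Proof of Proposition 5

Take $m=d-2$ in (10), and replace $m^{-1/2}$ by $m^{-3/5}$. Then $\Omega^0_{12}=1$, the eigenvalues lie in $[1,4]$, and the first two columns have $\ell_{5/3}$ norm at most four. Their entries are non-negative, and
$$R:=\|\Omega^0_1\|_1\|\Omega^0_2\|_1\asymp d^{4/5}.$$

Put $h=(nR^2)^{-1/5}$, and let $\mathbf 1$ indicate the first $d$ coordinates. Under uniform design, consider the covariance functions
$$\Sigma^0\qquad\text{and}\qquad\Sigma^0+\gamma\{h^2-\phi_h(z)\}\mathbf 1\mathbf 1^T.$$
They agree at $z_0$. Since $dh^2\asymp d^{9/25}n^{-2/5}\le1$, both belong to $\mathcal M(d)$ for small $\gamma$.

Condition on the index values. Write $W=\sum_iw_i$ and $W'=\sum_iw_i\phi((z^i-z_0)/h)$. The two biases are
$$1-W\qquad\text{and}\qquad1-W-\gamma Rh^2(W-W').$$
The variance under the first model is at least $\sum_iw_i^2$. With probability at least $1/2$, at most $4nh$ index values lie within $h$ of $z_0$. On that event there are three cases.

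- If $|1-W|\ge1/3$, the first bias has magnitude at least $1/3$.
- If $|W-W'|\ge1/3$, one bias has magnitude at least $\gamma Rh^2/6$.
- Otherwise $W'\ge1/3$, and the Cauchy–Schwarz inequality gives $\sum_iw_i^2\ge1/(36nh)$.

Since $(nh)^{-1/2}=Rh^2\asymp d^{4/25}n^{-2/5}\le1$, the two conditional mean squared errors sum to at least $cR^2h^4$ in every case. Averaging over the design proves the claim. □

### A.5 Proof of Lemma 1

Rescale so that $\|\theta\|_r=1$. On the support of $\theta$, put $\vartheta_e=\max(|\theta_e|,m^{-1/r})$, so that $\sum_e\vartheta_e^r\le2$. Rounding increases a bandwidth by at most a factor of two. Since
$$1+\frac s{s+1}=2-\frac1{s+1}=r,$$
we obtain
$$\sum_e|\theta_e|h_e^s\le(2\eta)^s\sum_e\vartheta_e^r\le2^{s+1}\eta^s,\qquad\sum_e\frac{\theta_e^2}{h_e}\le\eta^{-1}\sum_e|\theta_e|^r=\eta^{-1}.$$
The range of $h_e$ follows from $m^{-1/r}\le\vartheta_e\le1$. □
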